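# Selling Information to a Competitor in Many Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm that sells information to a competitor keeps only a fraction $1-\tau$ of the value it creates, but pays information rents in full. We study this problem when the firms meet in $n$ independent binary markets and the buyer's private beliefs are i.i.d. with a continuous, strictly positive density. Write optimal profit as $(1-\tau)(n\mu-D_n)$, where $\mu$ and $\sigma^2$ are the mean and the expected conditional variance of the buyer's error in one market. For fixed $\tau<1$, we show that $D_n\sim\sigma\sqrt{n/\log n}$. Near the withholding threshold $\tau=1$, the cost of competition rises in discrete steps. If $1-\tau=n^{-\gamma}$ with $(N-1)/2<\gamma<N/2$, then $D_n/(\sigma\sqrt n)$ converges to the largest zero of the $N$th Hermite polynomial. The seller therefore keeps almost all gains from trade for every fixed $\gamma$. Menus that disclose information market by market, however priced, keep a vanishing share once $\gamma>1/2$.

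## 1 Introduction

A platform that competes with its merchants rarely holds data on only one product. It observes demand for a whole catalogue, and a merchant who buys these data makes a stocking decision for each product. We ask how the number of shared markets changes the cost of selling information to a competitor.

Falconer et al. (2025) solve the problem for one market, building on Bergemann et al. (2018). A privately informed buyer earns one unit from matching a binary state, and the seller then loses $\tau$, its competitive exposure. Withholding is optimal when $\tau\ge1$. Below this threshold trade creates surplus, but the seller may capture little of it. With uniform beliefs, their solution gives the seller a share $(1-\tau)/(2-\tau)$. The reason is that competition shrinks the surplus without shrinking the cost of information rents.

With many markets, the familiar remedy is bundling (Armstrong, 1999; Bakos and Brynjolfsson, 1999). Linking many independent problems relaxes incentive constraints more generally (Jackson and Sonnenschein, 2007). In a related large-sample problem for ordinary goods, Frick et al. (2024) show that bundling approaches the first best at the optimal rate. Information is different, because what the seller reveals about one market can depend on the states of the others. The seller can thus check the buyer's claims against the truth.

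Such checks underlie the surplus-extraction results of Crémer and McLean (1988), Riordan and Sappington (1988) and, for information sales, Babaioff et al. (2012). Those results use contingent payments. Here prices are paid upfront, so the only available penalty is to disclose less. The closest product to ours is the *confirm-or-correct* signal of Skënderaj (2025), which extracts the full surplus from finitely many types. His buyer contracts before seeing its own signal, and his seller can correlate the product with that signal. Neither is possible here. Other work on multidimensional information sales studies when full information at one price is optimal (Bergemann et al., 2022; Kuwahara et al., 2026), or when differentiated products remove rents (Li et al., 2025). We know of no result giving the rate at which optimal profit approaches the first best as markets are added, even for $\tau=0$.

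We take $n$ independent copies of the one-market model, with a continuous and strictly positive belief density. Let $\mu$ be the buyer's average error probability and let $\sigma^2$ be the expected conditional variance of its error in one market. First-best profit is $(1-\tau)n\mu$. We write optimal profit as $(1-\tau)(n\mu-D_n)$ and call $D_n$ the *shortfall*. We obtain three results.

First, menus that disclose information market by market have a shortfall of order at least $\min\{n,\sqrt n/(1-\tau)\}$, however they are priced. Their share of the surplus vanishes if $(1-\tau)\sqrt n\to0$.

Second, for fixed $\tau<1$, the optimal shortfall is $(1+o(1))\,\sigma\sqrt{n/\log n}$. The buyer submits a guess for every market. The seller normally corrects all the errors, but corrects only about half if there are suspiciously many. This adapts the rare severe penalties of Mirrlees (1999).

Third, and this is our main result, let $1-\tau=n^{-\gamma}$. If $2\gamma$ is positive and not an integer, then $D_n/(\sigma\sqrt n)$ converges to the largest zero of the Hermite polynomial of degree $\lceil2\gamma\rceil$:

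| $\gamma$ | $(0,\frac12)$ | $(\frac12,1)$ | $(1,\frac32)$ | $(\frac32,2)$ | $\cdots$ |
|---|---|---|---|---|---|
| $\lim D_n/(\sigma\sqrt n)$ | $0$ | $1$ | $\sqrt3$ | $\sqrt{3+\sqrt6}$ | $\cdots$ |

The lower bound on the shortfall holds for arbitrary menus. When $2\gamma$ is an integer, we show only that the limit points lie between the two adjacent steps.

Hermite zeros enter through a classical extremal problem of Chebyshev (Szegő, 1975), used in a similar way in coding theory by Tietäväinen (1990). Our contribution is to show that small rents force the moment conditions of that problem, and that its solution can be approached by incentive-compatible experiments.

Section 2 describes the environment and Section 3 develops the mechanism design tools. Sections 4 and 5 treat fixed exposure and exposure near the threshold. Section 6 concludes, and the appendix contains the proofs.

## 2 Environment

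**Information structure.** Market $i\in\{1,\dots,n\}$ has a state $X_i\in\{0,1\}$, about which the buyer holds a private belief $\theta_i$. The pairs $(\theta_i,X_i)$ are i.i.d., with $\Pr(X_i=1\mid\theta_i)=\theta_i$. Throughout, $\theta_i$ has a distribution $F$ with a continuous, strictly positive density $f$ on $[0,1]$. The buyer's type is $\theta=(\theta_1,\dots,\theta_n)$. We write $\mathbb E_\theta$ for expectation conditional on the type.

**Reduced-form competition.** The buyer takes a binary action in each market. Every action that matches its state gives the buyer $1$ and costs the seller $\tau\in[0,1)$. Both firms are risk neutral. Let $\varepsilon=1-\tau$.

The buyer's default action is $d_i=\mathbf 1\{\theta_i\ge1/2\}$. It is wrong with probability $p_i=\min\{\theta_i,1-\theta_i\}$. For any vector $r$, write $m(r)=\sum_ir_i$, so that full information is worth $m(p)$. Define
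$$\mu=\mathbb E[p_1],\qquad \sigma^2=\mathbb E[p_1(1-p_1)],\qquad s=\sigma\sqrt n .$$

**Timing.**

1. The seller commits to a menu of experiments and prices.
2. The seller observes $X$ and the buyer observes $\theta$.
3. The buyer purchases at most one experiment and pays its price.
4. The buyer observes the resulting signal and chooses its $n$ actions.

An experiment assigns to each $x\in\{0,1\}^n$ a distribution over finitely many signals. Given $X$ and the experiment, the signal is independent of $\theta$. Prices are nonnegative and do not depend on states, signals or actions.

## 3 Mechanism Design

**Direct menus.** Let $V(E,\theta)\in[0,m(p)]$ be the reduction in expected mistakes that experiment $E$ allows type $\theta$. A direct menu $\mathcal M$ is a Borel family $(E_\theta,t(\theta))$. Write $V=V(E_\theta,\theta)$, and let $U(\theta)=V-t(\theta)$ be the rent. The menu is feasible if, for all $\theta$ and $\hat\theta$,
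$$U(\theta)\ge\max\{0,\;V(E_{\hat\theta},\theta)-t(\hat\theta)\}.$$
Its profit relative to withholding is $\Pi(\mathcal M)=\mathbb E[t-\tau V]$, and its *share* is $\Pi(\mathcal M)/(\varepsilon n\mu)$. Its shortfall is
$$D(\mathcal M):=n\mu-\frac{\Pi(\mathcal M)}{\varepsilon}=\mathbb E[m(p)-V]+\frac{\mathbb EU}{\varepsilon}=\mathbb E[m(p)-t]+\frac{\tau\,\mathbb EU}{\varepsilon}.\tag{1}$$
Let $D_n(\tau)\ge0$ be the infimum over feasible menus. By (1), competition makes a unit of rent as costly as $1/\varepsilon$ uncorrected mistakes.

**Deviation payoffs.** Fix an optimal response of type $\theta$ to $E_\theta$, breaking ties toward action $0$. Let $\ell_\theta(x)\in[0,n]$ be the expected number of mistakes under this response in state $x$. Let $K_\theta(x)$ be the number of mistakes under the default. Set
$$z_\theta=K_\theta-t(\theta)-\ell_\theta,\qquad G_\theta(\theta')=\mathbb E_{\theta'}[z_\theta].$$
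Then $|z_\theta|\le2n$, and $G_\theta$ is affine in each coordinate of $\theta'$.

**Lemma 1 (Rents and deviations).** *Every feasible menu has the following properties.*

*(i) $G_\theta(\theta)=U(\theta)$, and $G_\theta(\theta')\le U(\theta')$ whenever $\theta'$ has the same defaults as $\theta$.*

*(ii) $U$ is Lipschitz, and almost everywhere $\theta_i(1-\theta_i)\,\partial_iU(\theta)=\mathbb E_\theta[z_\theta\,(X_i-\theta_i)]$.*

*(iii) For every compactly supported $C^1$ function $g$ on $(0,1)$, there is a constant $C_g$, depending only on $g$ and $f$, such that for all $\bar U>0$,*
$$\Big|\mathbb E\Big[\mathbf 1\{U<\bar U\}\sum_i\frac{g(\theta_i)}{f(\theta_i)}\,\partial_iU\Big]\Big|\le C_g\bar U\sqrt n .$$

**Separable menus.** An experiment is *separable* if it consists of $n$ conditionally independent experiments, the $i$th depending only on $X_i$. A separable menu offers only such experiments, at arbitrary prices. This class includes separate sales and all forms of bundling of one-market products.

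**Proposition 2 (Limits of separable menus).** *For every $\alpha>0$ there is $c>0$ such that, for all $n$, every feasible separable menu with $\mathbb EV\ge\alpha n$ has $\mathbb EU\ge c\sqrt n$. Consequently:*

*(i) every such menu class has shortfall bounded below: for some $c'>0$ depending only on $F$, every feasible separable menu has $D(\mathcal M)\ge c'\min\{n,\sqrt n/\varepsilon\}$;*

*(ii) the best separable share tends to $0$ if $\varepsilon\sqrt n\to0$, and to $1$ if $\varepsilon\sqrt n\to\infty$.*

**Correction experiments.** To do better, the seller must link disclosure across markets. Take a guess $a\in\{0,1\}^n$ and a function $\psi:\{0,\dots,n\}\to(0,1]$ with
$$\psi(k+1)\le2\psi(k).\tag{2}$$
The *correction experiment* $E(a,\psi)$ counts the number $K$ of markets in which $a$ is wrong. With probability $1-\psi(K)$, it reveals $X$. Otherwise it announces a partial correction and lists each error independently with probability $1/2$.

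For $r\in[0,1]^n$, let $\mathbb E^r$ denote expectation when errors occur independently with probabilities $r_i$. Let $K_{-i}$ count the errors outside market $i$.

**Lemma 3 (Value of correction).** *Suppose (2) holds, and let $r_i\in\{p_i,1-p_i\}$ be the probability that type $\theta$ assigns to $X_i\ne a_i$. Then*
$$V(E(a,\psi),\theta)\le\sum_ip_i\Big(1-\tfrac12\mathbb E^r\psi(K_{-i}+1)\Big)\le\mathbb E^r\Big[K-\tfrac12K\psi(K)\Big].$$
*Both inequalities are equalities when $a$ is the default.*

Condition (2) ensures that a market's absence from the list never counts against the guess. The lemma covers buyers who submit a false guess, disobey, or do both. The seller can therefore work with a single function, the expected number $k\psi(k)/2$ of errors left uncorrected.

## 4 Fixed competitive exposure

A buyer who understates its uncertainty tends to make more errors than it claimed. The seller can deter this by withholding corrections only when the count is about $\sqrt{\log n}$ standard deviations too high. No menu deters it more cheaply to first order.

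**Proposition 4 (Shortfall at fixed exposure).** *For every fixed $\tau\in[0,1)$,*
$$D_n(\tau)=(1+o(1))\,\sigma\sqrt{\frac{n}{\log n}} .$$
*Menus of correction experiments attain this asymptotic value.*

The leading term does not depend on $\tau$, because rents can be made negligible relative to the shortfall. By Proposition 2, separable menus are worse by a factor of order at least $\sqrt{\log n}$. The case $\tau=0$ is the $n$-market version of the binary matching model of Bergemann et al. (2018).

## 5 Exposure near the withholding threshold

As $\tau$ approaches one, rents that were negligible in Section 4 become decisive. Let $Z$ be standard normal, and define the Hermite polynomials by $e^{wy-w^2/2}=\sum_j\mathrm{He}_j(y)w^j/j!$. Let $h_N$ be the largest zero of $\mathrm{He}_N$. Thus $h_1=0$, $h_2=1$ and $h_3=\sqrt3$.

**Proposition 5 (Hermite staircase).** *Let $\tau_n\in[0,1)$ satisfy $1-\tau_n=n^{-\gamma+o(1)}$ for some $\gamma\ge0$, and let $N\ge1$ be an integer.*

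*(i) If $\gamma>(N-1)/2$, then $\liminf D_n(\tau_n)/(\sigma\sqrt n)\ge h_N$.*

*(ii) If $\gamma<N/2$, then $\limsup D_n(\tau_n)/(\sigma\sqrt n)\le h_N$, and menus of correction experiments achieve this bound.*

*In particular, if $(N-1)/2<\gamma<N/2$, optimal profit is*
$$(1-\tau_n)\Big(n\mu-(h_N+o(1))\,\sigma\sqrt n\Big).$$

**Corollary 6 (Share of the surplus).** *If $1-\tau_n=n^{-\gamma+o(1)}$ for a fixed $\gamma\ge0$, the optimal share is $1-O(n^{-1/2})$. If $\gamma>1/2$, the best separable share tends to zero.*

The corollary follows directly from Propositions 2 and 5. The first step of the staircase occurs at the same exponent at which separable menus collapse.

**Why there are steps.** The following account is only heuristic. Suppose an item is priced $hs$ below its intended type's value of full information. Suppose it leaves $sL(y)$ errors uncorrected when the standardized error count is $y$. A type that expects $us$ more errors then obtains roughly
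$$s\big(h+u-\mathbb E\,L(Z+u)\big).$$
With one-dimensional types, it would suffice for this function to peak at $u=0$.

Types also differ in the *variance* of their error count, by a relative amount $n^{-1/2}$. Lowering the variance undoes a random shift in $u$ of size $n^{-1/4}$. A nonzero derivative of order $j$ at $u=0$ therefore gives some types a rent of order $s\,n^{-j/4}$. By (1), this is too expensive if $j<4\gamma$.

Hence, when $\gamma>(N-1)/2$, all derivatives through order $2N-2$ must vanish. Equivalently, $L(Z)$ and $h+Z$ must have the same inner product with every polynomial of that degree. Since $L\ge0$, this requires $\mathbb E[(h+Z)Q(Z)^2]\ge0$ whenever $\deg Q\le N-1$. Chebyshev's extremal problem states that
$$\min\big\{\mathbb E[ZQ(Z)^2]:\ \deg Q\le N-1,\ \mathbb E[Q(Z)^2]=1\big\}=-h_N.\tag{3}$$
Indeed, Gauss quadrature at the zeros of $\mathrm{He}_N$ has positive weights and is exact through degree $2N-1$. The minimum is attained by a multiple of $\mathrm{He}_N(y)/(y+h_N)$. Thus the discount must satisfy $h\ge h_N$.

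**Implementation.** The next lemma shows that any larger discount suffices to deter global as well as local deviations in the Gaussian limit.

**Lemma 7 (Loss polynomial).** *Let $h>h_N$. There are an integer $M>N$, coefficients $\lambda_{2N},\dots,\lambda_{2M}$ and $c_0>0$ such that, for all real $y$ and $u$,*
$$L(y):=h+y+\sum_{j=2N}^{2M}\lambda_j\mathrm{He}_j(y)\ge c_0(1+y^{2M}),\qquad \sum_{j=2N}^{2M}\lambda_ju^j\ge c_0(u^{2N}+u^{2M}).$$

A normal approximation is far too coarse for rents of order $s\,n^{-N/2}$. The proof of Proposition 5 therefore replaces each $\mathrm{He}_j$ by a polynomial adapted to the exact distribution of the buyer's error count.

## 6 Conclusions

With many independent markets, a seller facing a competitor can keep almost all gains from trade even when $1-\tau$ is polynomially small in $n$. Beyond the scale $n^{-1/2}$, bundling cannot achieve this, and disclosure itself must be linked across markets. The remaining cost is determined by how many derivatives of the buyer's deviation payoff the seller must cancel. To leading order, it depends on the belief distribution only through $\sigma$.

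Our results are asymptotic. They rely on independent markets, a known belief density and commitment, and the menus we construct are large. We have not determined the transition at $\gamma=N/2$, where Proposition 5 places the limit points in $[h_N,h_{N+1}]$.

## Appendix: Proofs

Constants $c,C>0$ and asymptotic estimates are uniform over the types and items considered. They may depend on $F$ and on parameters fixed before $n$. Let $\omega_i=1-2d_i$. The default's error indicator $e_i$ then satisfies $e_i-p_i=\omega_i(X_i-\theta_i)$.

**Proof of Lemma 1.** A type $\theta'$ with the same defaults can buy $E_\theta$ and copy the response of $\theta$. This yields $G_\theta(\theta')$ and proves (i).

The rent is a supremum of uniformly Lipschitz functions. At a point of differentiability with no coordinate in $\{0,\frac12,1\}$, the function $U-G_\theta$ has a local minimum. Hence $\nabla U(\theta)=\nabla G_\theta(\theta)$, and differentiating the product Bernoulli law gives (ii).

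For (iii), the function $\min\{U,\bar U\}$ has gradient $\mathbf 1\{U<\bar U\}\nabla U$ almost everywhere. After integration by parts, the expectation in (iii) equals
$$-\mathbb E\Big[\min\{U,\bar U\}\sum_i\frac{g'(\theta_i)}{f(\theta_i)}\Big].$$
The summands are i.i.d., bounded and centered, so Cauchy–Schwarz gives the bound. ∎

**Proof of Proposition 2.** The value of a separable experiment is a sum $\sum_iV_i$. With the defaults fixed, $V_i$ is a convex function of $p_i$ that vanishes at $0$ and has slopes in $[0,2]$. At almost every type, incentive compatibility makes $\omega_i\partial_iU$ the slope of $V_i$ for the allocated experiment. Hence $0\le\omega_i\partial_iU\le2$ and $p_i\,\omega_i\partial_iU\ge V_i$.

Choose $g$ so that $w_i=\omega_ig(\theta_i)/f(\theta_i)$ lies in $[0,p_i]$ and $\mathbb E[p_i-w_i]\le\alpha/8$. Then
$$\sum_i\frac{g(\theta_i)}{f(\theta_i)}\partial_iU\ge V-2\sum_i(p_i-w_i).$$
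Lemma 1(iii) with $\bar U=\alpha\sqrt n/(4C_g)$ gives $\mathbb E[V\mathbf 1\{U<\bar U\}]\le\alpha n/2$. Since $\mathbb EV\ge\alpha n$ and $V\le n/2$, we obtain $\Pr(U\ge\bar U)\ge\alpha$. Thus $\mathbb EU\ge\alpha\bar U$.

Taking $\alpha=\mu/2$ in (1) gives (i). A share of at least $\alpha/\mu$ requires $\mathbb EV\ge\alpha n$ and $\mathbb EU\le\varepsilon n\mu$. This is impossible for large $n$ if $\varepsilon\sqrt n\to0$. If $\varepsilon\sqrt n\to\infty$, sell full information at price $n\mu-n^{3/4}\varepsilon^{1/2}$. By Chebyshev's inequality the purchase probability tends to one, and $\mathbb EU=o(\varepsilon n)$. ∎

**Proof of Lemma 3.** Fix a market $i$. Its state is revealed unless the signal is a partial list $S$ with $i\notin S$. Let $\mathcal E$ be the set of errors of $a$ outside $i$. The probabilities of this signal when $a_i$ is right and wrong are, respectively,
$$\pi_0(S)=\mathbb E^r\big[\mathbf 1\{S\subseteq\mathcal E\}\,\psi(K_{-i})2^{-K_{-i}}\big],\qquad \pi_1(S)=\mathbb E^r\big[\mathbf 1\{S\subseteq\mathcal E\}\,\psi(K_{-i}+1)2^{-K_{-i}-1}\big].$$
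By (2), $\pi_1\le\pi_0$. The smallest attainable error probability in market $i$ is therefore
$$\sum_{S\not\ni i}\min\{r_i\pi_1(S),(1-r_i)\pi_0(S)\}\ge p_i\sum_{S\not\ni i}\pi_1(S)=\tfrac12p_i\,\mathbb E^r\psi(K_{-i}+1),$$
with equality if $r_i=p_i$. Summing over $i$ gives the first inequality. The second follows from $p_i\le r_i$ and $\sum_ir_i\mathbb E^r\psi(K_{-i}+1)=\mathbb E^r[K\psi(K)]$. ∎

**Typical types.** Both constructions use the following scheme. Fix $M\ge1$, let $b=\sqrt n\log n$, and define
$$\mathcal T=\Big\{q\in[0,\tfrac12]^n:\ \Big|\sum_iq_i^j-n\mathbb E[p_1^j]\Big|\le b\ \text{ for }j=1,\dots,2M\Big\}.$$
Call a type *typical* if $p\in\mathcal T$. By Hoeffding's inequality, atypical types have probability at most $4Me^{-2\log^2n}$. They add $o(1)$ to (1) whenever $1/\varepsilon$ is polynomially bounded.

The menu offers $E(a,\psi_q)$ at price $t_q$ for every guess $a$ and every $q\in\mathcal T$. Both $\psi_q$ and $t_q$ will be continuous in $q$, and $\mathcal T$ is compact. A Borel selection of best items therefore exists, with ties resolved in favor of purchase, and it defines a feasible direct menu.

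**Proof of Proposition 4.** *Upper bound.* Take $M=1$, fix $\eta\in(0,1)$, and let $\beta=\sqrt{(1-\eta)\log n}/s$. Set
$$R_q(k)=\frac{e^{\beta k}}{\beta\,\mathbb E^qe^{\beta K}},\qquad \psi_q(k)=\min\Big\{1,\frac{2R_q(k)}{m(q)}\Big\},\qquad t_q=m(q)-\frac{e^\beta}{\beta}.$$
For large $n$, prices are positive, and $\psi_q$ is nondecreasing and satisfies (2).

A typical type that submits its default and $q=p$ has value at least $m(p)-\mathbb E^pR_p(K+1)=t_p$, by Lemma 3. Hence it purchases.

Now let it consider any item $(a,q)$. Put $w=\beta(m(p)-m(q))=O(\log^{3/2}n)$ and $\Lambda=\mathbb E^p\min\{R_q(K),m(q)/2\}$. Since $r\ge p$, $K_{-i}+1\ge K$ and $\psi_q$ is nondecreasing, Lemma 3 bounds its net utility by
$$\frac{w+e^\beta}{\beta}-\frac{m(p)}{m(q)}\Lambda.\tag{4}$$
We claim that $\beta\Lambda\ge(1-o(1))\exp(\min\{w,\sqrt{\log n}\})$.

If $w>\sqrt{\log n}$, scale $p$ down by a factor $1-O(b/n)$ until $w=\sqrt{\log n}$. This can only lower $\Lambda$, and it preserves $\sum_ip_i(1-p_i)=s^2+O(b)$. So assume $w\le\sqrt{\log n}$. Taylor expansion gives
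$$\log\mathbb E^pe^{\beta(K-m(p))}=\beta^2s^2/2+o(1),$$
and likewise for $q$. Hence $\beta\,\mathbb E^pR_q=(1+o(1))e^w$.

Tilt the law of the errors by $e^{\beta K}$. Then $K$ has mean $m(p)+\beta s^2+O(\log^2n)$ and variance at most $n/4$. Under the tilted law, therefore,
$$\log R_q(K)\le(1-\eta/2)\log n+O_P(\sqrt{\log n}).$$
So $R_q(K)\le m(q)/2$ with tilted probability $1-o(1)$, which proves the claim.

It follows that (4) is negative if $w>\sqrt{\log n}$. Otherwise it is at most $\beta^{-1}[w+1+o(1)-(1-o(1))e^w]$. This is at most $o(1/\beta)$, and it is nonnegative only if $w=o(1)$. Every typical type thus has rent $o(1/\beta)$ and pays $m(p)-(1+o(1))/\beta$. By (1), $D_n\le(1+o(1))/\beta$. Let $\eta\downarrow0$.

*Lower bound.* It suffices to consider menus with shortfall $O(\sqrt{n/\log n})$. For $\bar U=\sqrt n(\log n)^{-1/4}$, such menus have $\Pr(U\ge\bar U)\to0$.

Fix $\eta>0$. Choose $g$ as in Lemma 1(iii) so that $\chi_i=g(\theta_i)/[f(\theta_i)\theta_i(1-\theta_i)]$ satisfies $|\chi_i|\le1$ and $\mathbb E[\omega_i\chi_i\theta_i(1-\theta_i)]\ge\sigma^2-\eta$. Let $Y=\sum_i\chi_i(X_i-\theta_i)$. By Lemma 1(ii),
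$$\sum_i\frac{g(\theta_i)}{f(\theta_i)}\partial_iU=\mathbb E_\theta[z_\theta Y]=\sum_i\omega_i\chi_i\theta_i(1-\theta_i)-\mathbb E_\theta[\ell_\theta Y].$$
Lemma 1(iii) now gives $\mathbb E[\mathbf 1\{U<\bar U\}\ell_\theta Y]\ge n(\sigma^2-\eta)-o(n)$.

Put $y=s\sqrt{\log n}$. Since $0\le\ell_\theta\le n$, the left side is at most $y\,\mathbb E\ell_\theta+n\,\mathbb E(Y-y)_+$. Unconditionally, $Y$ is a sum of bounded, centered i.i.d. variables with total variance at most $s^2$. With $\beta=y/s^2$,
$$\mathbb E(Y-y)_+\le\beta^{-1}\mathbb Ee^{\beta(Y-y)}\le(1+o(1))\beta^{-1}n^{-1/2}=o(1).$$
Hence $D(\mathcal M)\ge\mathbb E\ell_\theta\ge n(\sigma^2-\eta-o(1))/y$. Let $\eta\downarrow0$. ∎

**Proof of Proposition 5(i).** The case $N=1$ is trivial, so let $N\ge2$. It suffices to consider menus with $D(\mathcal M)\le h_Ns$. By (1), they satisfy $\mathbb EU\le n^{1/2-\gamma+o(1)}$.

*Step 1: small rents make nearby deviation payoffs small in absolute value.* Fix a compact set $J\subset(0,1)\setminus\{\frac12\}$ with $\sigma_J^2:=\mathbb E[\theta_1(1-\theta_1)\mathbf 1\{\theta_1\in J\}]>0$. Choose a $C^2$ function $g$, compactly supported in $(0,1)\setminus\{\frac12\}$, with $0\le g\le f/2$ and $g>0$ on $J$.

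Put $v_i=g(\theta_i)/f(\theta_i)$. Given $\theta$, let the $\xi_i$ be independent, equal to $\pm1$ with probability $v_i/2$ each and to $0$ otherwise. Set
$$\zeta=n^{-1/4},\qquad\theta'=\theta+\zeta\xi,\qquad\Gamma=G_\theta(\theta').$$
For large $n$, the type $\theta'$ has the same defaults as $\theta$. Its coordinates are i.i.d. with density
$$f(x)+\tfrac12\big[g(x+\zeta)+g(x-\zeta)-2g(x)\big]=f(x)\big(1+O(n^{-1/2})\big).$$
The likelihood ratio of one coordinate has mean one, so its $\nu$th moment is $1+O(1/n)$ for each fixed $\nu>2$. The likelihood ratio of $\theta'$ is therefore bounded in $L^\nu$. Let $\nu'$ be the conjugate exponent. Hölder's inequality and $U\le n$ give
$$\mathbb EU(\theta')\le Cn^{1/\nu}(\mathbb EU)^{1/\nu'}.$$
Because $G_\theta$ is affine in each coordinate, $\mathbb E[\Gamma\mid\theta]=U(\theta)\ge0$. Also $\Gamma\le U(\theta')$ by Lemma 1(i). Hence
$$\mathbb E|\Gamma|=2\mathbb E\Gamma_+-\mathbb E\Gamma\le2\mathbb EU(\theta'),\qquad\|\Gamma\|_{\nu'}\le(2n)^{1/\nu}(\mathbb E|\Gamma|)^{1/\nu'}.$$
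Fix $0<\eta<\gamma-(N-1)/2$. Taking $\nu$ large enough, we obtain
$$\|\Gamma\|_{\nu'}=O(n^{1/2-\gamma+\eta}).\tag{5}$$

*Step 2: net payoffs are almost orthogonal to low-degree polynomials.* Define
$$B=\{i:\theta_i\in J\},\qquad W=\sum_{i\in B}p_i(1-p_i),\qquad\mathcal A=\{W\ge n\sigma_J^2/2\}.$$
Then $\Pr(\mathcal A)\to1$. On $\mathcal A$, let $Y=W^{-1/2}\sum_{i\in B}(e_i-p_i)$ and $T=Q(Y)^2$, where $Q$ attains (3). Every conditional moment of $Y$ converges to that of $Z$, uniformly on $\mathcal A$. Thus
$$\mathbb E_\theta T=1+o(1),\qquad\mathbb E_\theta[YT]=-h_N+o(1),\qquad\mathbb E_\theta T^2=O(1).\tag{6}$$
Expand $T=\sum_S\hat T_S\prod_{i\in S}(X_i-\theta_i)$, where $S\subseteq B$ and $|S|\le2N-2$. Define
$$\tilde T=\sum_S\hat T_S\prod_{i\in S}\frac{\theta_i(1-\theta_i)\,\xi_i}{\zeta v_i}.$$
Then
$$\mathbb E_\theta[z_\theta T]=\mathbb E[\Gamma\tilde T\mid\theta].$$
By linearity, it is enough to check this when $z_\theta=\prod_{i\in S}(X_i-\theta_i)$. In that case $\Gamma=\prod_{i\in S}\zeta\xi_i$, and both sides equal $\hat T_S\prod_{i\in S}\theta_i(1-\theta_i)$.

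The $v_i$ are bounded away from zero on $B$. By orthogonality and (6), the conditional $L^2$ norm of $\tilde T$ is $O(\zeta^{-(2N-2)})=O(n^{(N-1)/2})$.

We now use hypercontractivity (O'Donnell, 2014, Chapter 10). For independent variables whose atoms all have probability at least $v>0$, every multilinear polynomial of degree at most $k$ satisfies $\|\cdot\|_\nu\le C(\nu,k,v)\|\cdot\|_2$. So the same bound holds for the conditional $L^\nu$ norm of $\tilde T$. Hölder's inequality and (5) give
$$\mathbb E\big[\mathbf 1_{\mathcal A}\,|\mathbb E_\theta[z_\theta T]|\big]=O\big(n^{1/2-\gamma+\eta+(N-1)/2}\big)=o(\sqrt n).\tag{7}$$

*Step 3: the price ceiling.* We have $\ell_\theta T\ge0$ and $\ell_\theta=K_\theta-t-z_\theta$. Errors outside $B$ are conditionally independent of $T$. Hence, on $\mathcal A$,
$$(m(p)-t)\,\mathbb E_\theta T\ge-\sqrt W\,\mathbb E_\theta[YT]+\mathbb E_\theta[z_\theta T].$$
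Off $\mathcal A$, we use $t\le m(p)$. By (1), (6), (7) and the law of large numbers,
$$D(\mathcal M)\ge\mathbb E[m(p)-t]\ge(h_N-o(1))\,\sigma_J\sqrt n.$$
Enlarging $J$ makes $\sigma_J$ arbitrarily close to $\sigma$. ∎

**Proof of Lemma 7.** Let $\mathcal K\subseteq\mathbb R^{2N}$ be the convex cone of vectors $(\mathbb E[P(Z)Z^j])_{j=0}^{2N-1}$, where $P$ ranges over nonnegative polynomials. We claim that $(\mathbb E[(h+Z)Z^j])_{j=0}^{2N-1}$ lies in its interior.

Otherwise, separation gives a nonzero polynomial $T$ of degree at most $2N-1$ such that $\mathbb E[(h+Z)T(Z)]\le0$ and $\mathbb E[P(Z)T(Z)]\ge0$ for all such $P$. The Gaussian measure weighted by $1+|T|$ has exponential moments, so polynomials are dense in its $L^2$ space. Taking $P$ to be the square of an approximation to $\mathbf 1\{T<0\}$ shows that $T\ge0$. Thus $T$ is a sum of squares of polynomials of degree at most $N-1$. By (3), $\mathbb E[(h+Z)T(Z)]\ge(h-h_N)\mathbb ET(Z)>0$, a contradiction.

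The vector therefore stays in $\mathcal K$ after subtracting a small multiple of the vector of $1+y^{2N}$. This gives a polynomial $L_0\ge c(1+y^{2N})$ such that $L_0-h-y$ is orthogonal to all polynomials of degree below $2N$. That is, for some $M_0\ge N$,
$$L_0=h+y+\sum_{j=2N}^{2M_0}\beta_j\mathrm{He}_j .$$

For $M>M_0$, expand
$$y^{2M}=\sum_{j=0}^Ma_j\mathrm{He}_{2j}(y),\qquad a_j=\frac{(2M)!}{(2j)!\,2^{M-j}(M-j)!},\qquad\frac{a_{j+1}}{a_j}=\frac{M-j}{(2j+1)(j+1)}.$$
Put $\alpha_j=\sqrt M\,a_j/a_N>0$. As $M\to\infty$, we have $\alpha_j\to0$ for $j<N$ and $\alpha_j\to\infty$ for each fixed $j\ge N$. Define
$$L=L_0+\sum_{j=N}^M\alpha_j\mathrm{He}_{2j}=L_0+\alpha_My^{2M}-\sum_{j<N}\alpha_j\mathrm{He}_{2j}.$$
For large $M$, the last expression is at least $c/2+\alpha_My^{2M}$. Moreover, $|\sum_j\beta_ju^j|\le C(u^{2N}+u^{2M_0})$ with $C$ independent of $M$. Once $\alpha_N$ and $\alpha_{M_0}$ exceed $2C+1$,
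$$\sum_j\beta_ju^j+\sum_{j=N}^M\alpha_ju^{2j}\ge u^{2N}+\alpha_Mu^{2M}.\qquad∎$$

**Proof of Proposition 5(ii).** Fix $h>h_N$ and take $M$ and the $\lambda_j$ from Lemma 7. Let $\delta=n^{-1/4}\sqrt{\log n}$.

*Step 1: the menu.* For $q\in\mathcal T$, put $Y_q=(K-m(q))/s$. Define polynomials $A_j^q$ by the power series
$$\sum_jA_j^q(y)\frac{w^j}{j!}=\frac{e^{wy}}{\mathbb E^qe^{wY_q}}.$$
Under $\mathbb E^r$, the $k$th cumulant of $Y_q$, for $k\ge2$, is $\kappa_k(r)=s^{-k}\sum_ic_k(r_i)$. Here $c_k$ is the $k$th Bernoulli cumulant, a polynomial of degree $k$.

On $\mathcal T$, we have $\kappa_2(q)\to1$ and $\kappa_k(q)\to0$ for $3\le k\le2M$. So $A_j^q\to\mathrm{He}_j$ coefficientwise for $j\le2M$, uniformly in $q$. For large $n$, the polynomial
$$L_q(y)=h+y+\sum_{j=2N}^{2M}\lambda_jA_j^q(y)$$
therefore satisfies $c(1+y^{2M})\le L_q\le C(1+y^{2M})$ and $|L_q'|\le CL_q$. Set $\psi_q(0)=1$ and
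$$\psi_q(k)=\min\Big\{1,\ \frac{2s}{k}L_q\Big(\frac{k-m(q)}{s}\Big)\Big\}\quad(k\ge1),\qquad t_q=m(q)-hs .$$
For large $n$, prices are positive. Condition (2) holds because $L_q(y+1/s)\le e^{C/s}L_q(y)$.

By Lemma 3, the net utility from item $(a,q)$ is at most
$$H_q(r):=\mathbb E^r\big[K-\tfrac12K\psi_q(K)\big]-t_q=-s\sum_j\lambda_j\mathbb E^rA_j^q(Y_q)+\mathbb E^r\big(sL_q(Y_q)-K/2\big)_+,\tag{8}$$
with equality when $a$ is the default. Since $\mathbb E^qA_j^q(Y_q)=0$ for $j\ge1$, we have $H_q(q)\ge0$. Hence every typical type purchases.

*Step 2: nearby deviations.* Suppose $|\sum_ir_i^j-\sum_iq_i^j|\le C_1b$ for all $j\le2M$, where $C_1$ is fixed. Put $u=(m(r)-m(q))/s=O(\log n)$. The definition of $A_j^q$ gives the exact identity
$$\sum_j\mathbb E^rA_j^q(Y_q)\frac{w^j}{j!}=\exp\Big(uw+\sum_{k\ge2}\big(\kappa_k(r)-\kappa_k(q)\big)\frac{w^k}{k!}\Big).$$
For $2\le k\le2M$, we have $|\kappa_k(r)-\kappa_k(q)|\le Cn^{(1-k)/2}\log n\le C\delta^k$. Comparing coefficients and applying Young's inequality gives, for any $\eta>0$ and $j\le2M$,
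$$\big|\mathbb E^rA_j^q(Y_q)-u^j\big|\le C\sum_{k=2}^j\delta^k|u|^{j-k}\le\eta|u|^j+C_\eta\delta^j.$$
For $2N\le j\le2M$, we have $|u|^j\le u^{2N}+u^{2M}$ and $\delta^j\le\delta^{2N}$. For small $\eta$, Lemma 7 therefore gives
$$\sum_j\lambda_j\mathbb E^rA_j^q(Y_q)\ge cu^{2N}-C\delta^{2N}.$$

The integrand in the last term of (8) is polynomially bounded in $n$. Because $m(q)\ge n\mu/2$, it vanishes unless $|Y_q|\ge cn^{1/(4M)}$. By Hoeffding's inequality, this event has probability at most $2\exp(-cn^{1/(2M)})$. Thus
$$H_q(r)\le s\big(C\delta^{2N}-cu^{2N}\big).\tag{9}$$

*Step 3: arbitrary deviations.* Let a typical type consider any item $(a,q)$, and put $\Delta=m(r)-m(p)=\sum_i|r_i-p_i|$. If $\Delta\le4b$, then Step 2 applies with $C_1=2+8M$.

If $\Delta>4b$, then $m(r)\ge m(q)+2b$. By Chebyshev's inequality, $K\ge m(q)+b$ with probability at least $1/2$. For $k\ge m(q)+b$, the lower bound on $L_q$ gives $\psi_q(k)\ge cn^{-1/2}\log^2n$. Since $K_{-i}+1\ge K$, the first inequality of Lemma 3 yields
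$$V(E(a,\psi_q),\theta)\le m(p)-c\sqrt n\log^2n.$$
But $m(p)-t_q\le2b+hs=O(\sqrt n\log n)$. Such an item gives negative utility and is never chosen.

*Step 4: profit.* The item chosen by a typical type therefore satisfies (9) and gives nonnegative utility. Hence $U\le Cs\delta^{2N}$ and $|u|\le C\delta$. Its price is
$$t_q=m(r)-us-hs\ge m(p)-hs-C\delta s.$$
By (1),
$$D(\mathcal M)\le s\big(h+C\delta+C\delta^{2N}/\varepsilon\big)+o(1).$$
Since $\gamma<N/2$, we have $\delta^{2N}=n^{-N/2}\log^Nn=o(\varepsilon)$. Let $h\downarrow h_N$. ∎
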